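\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathfrak V}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bx}{{\boldsymbol x}}
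\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\Hs}{{H^s_{\mathrm{mix}}}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[ANOVA approximation with unknown coupling structure]{Optimal sample complexity of ANOVA approximation for control systems with unknown coupling structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We approximate control-affine systems with $d$ states and mixed smoothness $s$ from i.i.d.\ state-control samples. Kircheis, Potts, Schaller and Worthmann proved an $L_2$-error bound for this problem which requires prescribed ANOVA index sets and contains a factor $2^d$. We prove a bound with dimension-free constants for a method that learns the index sets from the data. Suppose that a row of the system has $S$ unknown ANOVA terms of order at most $q$, where $q\ge2$, and that each state occurs in at most $\Delta$ of them. Then the accuracy $N^{-s}$, $N\ge\log d$, is reached with $O(N(S\log^{q-1}N+\Delta\log d))$ samples. The bound covers all $s>0$, noisy data and systems that have this structure only approximately. No method with non-adaptive sample points achieves the same guarantee with a smaller order of samples.
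\end{abstract}

\maketitle

\section{Introduction}

Data-driven prediction and control need a surrogate of the dynamics whose accuracy can be certified from the number of observations. We study this question for systems
\[
\bx^+=H(\bx,\bu)=F(\bx)+G(\bx)\bu,\qquad \bx\in[-1,1]^d,\quad \bu\in\R^m .
\]
The dimension $d$ may be large, but each row $H_j$ is expected to be close to a sum of a few terms, each of which involves at most $q$ states.

Kircheis, Potts, Schaller and Worthmann~\cite{KPSW} fit each row by least squares, using Chebyshev polynomials from index sets $\I_1$ for $F_j$ and $\I_2$ for $G_j$. Let $m=1$ and $s>\frac12$, and let the number $M$ of samples satisfy $M/\log M\gtrsim|\I_1|+|\I_2|$. Their main result~\cite[Theorem~3.8]{KPSW} states that, with probability at least $1-3M^{-r}$,
\begin{equation}\label{eq:old}
\begin{split}
\|H_j-\tilde H_j\|^2&\le\frac{2(2-\delta)}{1-\delta}\Big(\|F_j\|_\Hs\tau_{\I_1}^{1/2}+\sqrt\nu\,\|G_j\|_\Hs\tau_{\I_2}^{1/2}\Big)^2\\
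&\quad+\frac{2^{d+1}}{1-\delta}\sqrt{\frac{r\log M}{2M}}\Big(\|F_j\|_\Hs\rho_{\I_1}^{1/2}+u_{\max}\|G_j\|_\Hs\rho_{\I_2}^{1/2}\Big)^2 .
\end{split}
\end{equation}
Here $\delta\in(0,1)$, $\nu=\E u^2$, $u_{\max}=\max|u|$, and $\tau_\I$, $\rho_\I$ are the supremum and the sum of the reciprocal Sobolev weights outside $\I$. The second summand is exponential in $d$ and does not give the optimal rate in $M$. Moreover, the index sets have to be fixed in advance. There is no guarantee for their detection from the data, see~\cite[Remark~3.9]{KPSW}, and prescribing all terms of order $q$ costs a multiple of $d^q$ samples.

We remove these restrictions and determine the cost of not knowing the structure. Let a row have at most $S$ ANOVA terms, and let each state occur in at most $\Delta$ of them. For $q\ge2$, $m\le d$ and $N\ge\log d$, we reach the accuracy $N^{-s}$ with
\begin{equation}\label{eq:law}
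M\asymp N\big(S\log^{q-1}N+\Delta\log d\big)
\end{equation}
samples. The first summand is the order of the number of coefficients in $S$ hyperbolic crosses and is needed even for known terms. The search for the terms only adds the second summand. In particular, it costs a constant factor whenever $d$ is bounded by a power of $N$.

Several lines of earlier work are relevant. For a known index set of size $n$, least squares with about $n\log n$ samples is near-optimal in expectation~\cite{CDL}. The logarithm can be removed by subsampling~\cite{DKU} or, in mean square, by the multilevel Monte Carlo method of Krieg~\cite{Krieg}. For unknown index sets, compressed sensing applies~\cite{RW,CDTW,AG}. Its sampling conditions multiply the number $n\asymp SN\log^{q-1}N$ of coefficients by $\log(dN)$ and by further logarithms. Sparse additive models have also been studied at a fixed noise level~\cite{RWY} and with specially designed queries~\cite{TKGK}, where the parameter $\Delta$ already occurs. We are not aware of an earlier upper or lower bound of the form~\eqref{eq:law}.

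Our algorithm combines the multilevel scheme of~\cite{Krieg}, which builds on work of Heinrich and of Wasilkowski and Wo\'zniakowski, with the ranking of ANOVA terms by sensitivity~\cite{PS} and with sub-Gaussian mean estimators~\cite{LM,Hop}. Thresholding of robustly estimated gradients appears in~\cite{LLC}, groupwise mean estimation in~\cite{MG}, and approximate projections onto sparsity models in~\cite{HIS}. The main new ingredient is a covariance estimate which charges the factor $\log d$ to $\Delta N+S$ instead of to all coefficients. For the lower bound, we localize the Gaussian channel argument of Price and Woodruff~\cite{PW} to a thin slab of the state space.

\medskip
\noindent\textbf{Contribution and outline.}
Section~\ref{sec:scalar} provides the tools for scalar-valued functions. In Section~\ref{sec:alg}, we formulate the algorithm. Section~\ref{sec:error} contains the covariance estimate, Proposition~\ref{prop:cov}, and our main result, Theorem~\ref{thm:main}, with the resulting rate in Corollary~\ref{cor:rate}. In Section~\ref{sec:lower}, Theorem~\ref{thm:lower} shows that~\eqref{eq:law} is optimal for this guarantee. For exactly structured systems, it is optimal up to a factor $\log\log d$ in the second summand. Section~\ref{sec:concl} lists what remains open.

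\section{ANOVA approximation of scalar-valued functions}\label{sec:scalar}

\subsection{Definitions}
We equip $[-1,1]^d$ with the Chebyshev probability density $\omega$. The functions $\varphi_0=1$ and $\varphi_k(\cos\theta)=\sqrt2\cos(k\theta)$, $k\ge1$, generate the orthonormal basis $\varphi_\bk(\bx)=\prod_j\varphi_{k_j}(x_j)$, $\bk\in\N_0^d$, with coefficients $c_\bk(f)$. The ANOVA term of $f$ belonging to $\bv\subseteq[d]$ is the part of its expansion with $\supp\bk=\bv$. We set
\[
\wt{\bk_\bv}\coloneqq\prod_{j\in\bv}(1+k_j^2)^{1/2},\qquad \wt\bk\coloneqq\wt{\bk_{[d]}},\qquad
\|f\|_\Hs^2\coloneqq\sum_\bk\wt\bk^{2s}|c_\bk(f)|^2 ,
\]
which is the norm used in~\cite{KPSW}. For functions, $\|\cdot\|$ denotes the $L_2$-norm of the sampling distribution. Summing harmonic series gives
\begin{equation}\label{eq:count}
|\{\bk:\supp\bk=\bv,\ \wt\bk\le N\}|\le N(1+\log N)^{q-1}\qquad\text{for }|\bv|\le q,\ q\ge1,\ N\ge1.
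\end{equation}

\subsection{A product estimate}
The following is a bilinear variant of Temlyakov's Nikol'skii inequality for hyperbolic crosses, cf.~\cite{DTU}. The point is that the logarithm in~\eqref{eq:count} does not appear.

\begin{proposition}\label{prop:product}
Let $\gamma\in(0,\frac12]$, $|\bv|\le q$, $N\ge1$ and $g\in\operatorname{span}\{\varphi_\bk:\supp\bk\subseteq\bv,\ \wt\bk\le N\}$. Then, with $C_\gamma\coloneqq3\big(\sum_{n\in\mathbb Z}2^{-\gamma|n|/2}\big)^2$, every $f\in L_2$ satisfies
\[
\|fg\|^2\le C_\gamma^q\,N^{1-\gamma}\,\|g\|^2\sum_\bk\wt{\bk_\bv}^\gamma|c_\bk(f)|^2 .
\]
\end{proposition}

\begin{proof}
Put $D_0=\{0,1\}$ and $D_n=\{2^n,\dots,2^{n+1}-1\}$ for $n\ge1$, so that $\sum_{k\in D_n}\varphi_k^2\le3\cdot2^n$. For $\ba\in\N_0^\bv$, let $f_\ba$ be the part of the expansion of $f$ with $k_j\in D_{a_j}$ for all $j\in\bv$. These indices satisfy $\wt{\bk_\bv}\ge2^{|\ba|}$, where $|\cdot|$ is the $\ell_1$-norm. Define $g_\bb$ in the same way. It vanishes unless $|\bb|\le\lambda\coloneqq\log_2N$.

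Let $A=\{j\in\bv:a_j\le b_j\}$ and $B=\bv\setminus A$. By the Cauchy--Schwarz inequality,
\[
|f_\ba|^2\le\prod_{j\in A}(3\cdot2^{a_j})\int|f_\ba|^2\omega_A\,\mathrm d\bx_A,\qquad
|g_\bb|^2\le\prod_{j\in B}(3\cdot2^{b_j})\int|g_\bb|^2\omega_B\,\mathrm d\bx_B .
\]
The first integral does not depend on $\bx_A$, and the second one depends on $\bx_A$ only. With the componentwise minimum $\ba\wedge\bb$, it follows that
\[
\|f_\ba g_\bb\|\le3^{q/2}\,2^{|\ba\wedge\bb|/2}\,\|f_\ba\|\,\|g_\bb\| .
\]
For $|\bb|\le\lambda$ we have both $|\ba\wedge\bb|\le\lambda$ and
\[
|\ba\wedge\bb|=\tfrac12(|\ba|+|\bb|-|\ba-\bb|)\le\lambda+\tfrac12(|\ba|-\lambda-|\ba-\bb|).
\]
Averaging these bounds with the weights $1-2\gamma$ and $2\gamma$ gives $|\ba\wedge\bb|\le(1-\gamma)\lambda+\gamma|\ba|-\gamma|\ba-\bb|$. Hence
\[
\|fg\|\le3^{q/2}N^{(1-\gamma)/2}\sum_{\ba,\bb}2^{-\gamma|\ba-\bb|/2}\big(2^{\gamma|\ba|/2}\|f_\ba\|\big)\|g_\bb\| ,
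\]
and Young's convolution inequality on $\mathbb Z^\bv$ completes the proof.
\end{proof}

\subsection{Estimation of coefficients}
We estimate all coefficients of one ANOVA term jointly. The following rate is due to Lugosi and Mendelson~\cite{LM}, and the polynomial running time is due to Hopkins.

\begin{theorem}[{\cite[Theorem~1.2]{Hop}}]\label{thm:mean}
There is an absolute constant $C_0$ with the following property. For $\Lambda\ge1$ and $M\ge C_0\Lambda$, there is a polynomial-time estimator which, given $M$ i.i.d.\ copies of any random vector $Y$ with finite covariance matrix $\Sigma$, returns $\hat\mu$ such that
\[
\|\hat\mu-\E Y\|_2^2\le\frac{C_0}{M}\big(\tr\Sigma+\Lambda\|\Sigma\|_2\big)
\]
with probability at least $1-\mathrm e^{-\Lambda}$. Here $\|\Sigma\|_2$ is the spectral norm.
\end{theorem}

\section{Control systems}\label{sec:control}

We fix one row and drop its index, so that $H=F+\sum_{\ell=1}^mG_\ell u_\ell$ is scalar-valued.

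\begin{assumption}[Data]\label{ass:data}
We observe $M$ i.i.d.\ copies of $(\bx,\bu,y)$. The state has the density $\omega$, and $\bx,u_1,\dots,u_m$ are independent. Each $u_\ell$ has known moments $\eta_\ell=\E u_\ell$ and $\nu_\ell=\E u_\ell^2>\eta_\ell^2$, and a finite fourth moment. Moreover, $y=H(\bx,\bu)+\xi$ with $\E[\xi\mid\bx,\bu]=0$ and $\E[\xi^2\mid\bx,\bu]\le\sigma^2$.
\end{assumption}

The setting of~\cite{KPSW} has bounded controls and $\sigma=0$. We standardize the controls by
\[
w_0\coloneqq1,\qquad w_\ell\coloneqq\frac{u_\ell-\eta_\ell}{\sqrt{\nu_\ell-\eta_\ell^2}},\qquad \vartheta\coloneqq\max_{0\le\ell\le m}\E w_\ell^4\ge1 .
\]
The functions $w_\ell\varphi_\bk$ are orthonormal and affine in $\bu$. With the corresponding coefficients $c_{\ell,\bk}(H)$, Minkowski's inequality gives
\begin{equation}\label{eq:norm}
\|H\|_s\coloneqq\Big(\sum_{\ell,\bk}\wt\bk^{2s}|c_{\ell,\bk}(H)|^2\Big)^{1/2}
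=\big(\E\|H(\cdot,\bu)\|_\Hs^2\big)^{1/2}
\le\|F\|_\Hs+\sum_{\ell=1}^m\sqrt{\nu_\ell}\,\|G_\ell\|_\Hs .
\end{equation}

\begin{definition}
Fix $q\ge1$. A \emph{term} is a pair $t=(\ell,\bv)$ with $0\le\ell\le m$, $\bv\subseteq[d]$ and $|\bv|\le q$. Let $\T\ne\varnothing$ be a family of candidate terms. For integers $1\le\Delta\le S$, let $\V(S,\Delta)$ consist of all $V\subseteq\T$ with
\[
|V|\le S\qquad\text{and}\qquad|\{(\ell,\bv)\in V:j\in\bv\}|\le\Delta\quad\text{for all }j\in[d].
\]
We put $\I_t(N)\coloneqq\{(\ell,\bk):\supp\bk=\bv,\ \wt\bk\le N\}$. The orthogonal projection onto the span of the $w_\ell\varphi_\bk$ with $(\ell,\bk)\in\bigcup_{t\in V}\I_t(N)$ is denoted by $P_{V,N}$, and $P_V\coloneqq P_{V,\infty}$.
\end{definition}

Without prior information, $\T$ contains all terms, and $|\T|\le(m+1)(d+1)^q$. The choice $\Delta=S$ restricts only the number of terms. Standardization replaces $F$ by $F+\sum_\ell\eta_\ell G_\ell$ and therefore at most doubles $S$ and $\Delta$.

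\begin{example}
With centered controls, each row of the discretized Burgers equation in~\cite[Example~3.2]{KPSW} satisfies $H=P_VH$ for some $V\in\V(7,4)$ with $q=2$, regardless of the number $d$ of grid points.
\end{example}

\subsection{Multilevel approximation with data-dependent index sets}\label{sec:alg}

We double the resolution from level to level. On each level, a fresh batch of samples corrects the current approximation, and the terms are selected anew.

\begin{algorithm}[Multilevel ANOVA approximation]\label{alg}
\leavevmode\\
\textbf{Input:} the $M$ samples, the family $\T$, integers $S\ge\Delta\ge1$, $N\ge2$ and $\varepsilon\in(0,\frac12]$.
\begin{enumerate}
\item Set $K=\lfloor\log_2N\rfloor$, $L=1+\log_2N$, $\Lambda=\log(|\T|L/\varepsilon)$, $p=4q+5$ and $\tilde H^{(-1)}=0$.
\item For $n=0,\dots,K$, set $N_n=2^{n-K}N$ and reserve disjoint batches of $M_n=\lfloor\frac M4(2^{n-K}+\frac1L)\rfloor$ samples.
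\item For $n=0,\dots,K$, do the following.
\begin{enumerate}
\item For each $t\in\T$, apply Theorem~\ref{thm:mean} on batch $n$ to the vector
\[
\big((y-\tilde H^{(n-1)}(\bx,\bu))\,w_\ell\varphi_\bk(\bx)\big)_{(\ell,\bk)\in\I_t(N_n)} .
\]
Add the coefficients of $\tilde H^{(n-1)}$ on $\I_t(N_n)$ to the result, and call the sum $\hat\bc_t$.
\item Start from $\hat V=\varnothing$ and scan $\T$ in the order of non-increasing $\|\hat\bc_t\|_2$. Add $t$ to $\hat V$ whenever $\hat V\cup\{t\}\in\V(pS,p\Delta)$.
\item Let $\tilde H^{(n)}$ have the coefficients $\hat\bc_t$ on $\I_t(N_n)$ for $t\in\hat V$, and no others.
\end{enumerate}
\end{enumerate}
\textbf{Output:} the control-affine approximation $\tilde H\coloneqq\tilde H^{(K)}$.
\end{algorithm}

The batches exist since $\sum_nM_n\le\frac34M$. The algorithm needs neither $s$ nor $\sigma$ nor $\|H\|_s$, and its running time is polynomial in $M$, $NL^{q-1}$, $m$ and $d^q$. We first show that the greedy selection competes with every admissible structure.

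\begin{proposition}[Selection of the terms]\label{prop:select}
Fix a level $n$, let $\bc_t$ be the vector of the coefficients of $H$ on $\I_t(N_n)$, and put $\epsilon_t=\|\hat\bc_t-\bc_t\|_2$. Then, for every $V\in\V(S,\Delta)$,
\[
\|H-\tilde H^{(n)}\|^2\le\|H-P_{V,N_n}H\|^2+2\sum_{t\in V\cup\hat V}\epsilon_t^2 .
\]
\end{proposition}

\begin{proof}
Write $a_t=\|\bc_t\|_2$ and $\hat a_t=\|\hat\bc_t\|_2$. Consider the class $\T_0=\T$ with capacity $\kappa_0=S$ and the classes $\T_j=\{(\ell,\bv)\in\T:j\in\bv\}$, $j\in[d]$, with capacities $\kappa_j=\Delta$. A term $t\in V\setminus\hat V$ was rejected because some class $\T_j\ni t$ already contained $p\kappa_j$ accepted terms. At least $(p-1)\kappa_j$ of these lie outside $V$, and all were scanned before $t$. Thus
\[
\hat a_t^2\le\frac1{(p-1)\kappa_j}\sum_{t'\in\T_j\cap(\hat V\setminus V)}\hat a_{t'}^2 .
\]
The class $\T_j$ contains at most $\kappa_j$ terms of $V$, and each term lies in at most $q+1=(p-1)/4$ classes. Summation gives $\sum_{V\setminus\hat V}\hat a_t^2\le\frac14\sum_{\hat V\setminus V}\hat a_t^2$. Using $|\hat a_t-a_t|\le\epsilon_t$ twice, we obtain
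\[
\sum_{V\setminus\hat V}a_t^2\le2\sum_{V\setminus\hat V}\epsilon_t^2+\frac12\sum_{\hat V\setminus V}\hat a_t^2
\le2\sum_{V\setminus\hat V}\epsilon_t^2+\sum_{\hat V\setminus V}(a_t^2+\epsilon_t^2).
\]
It remains to insert this into the identity
\[
\|H-\tilde H^{(n)}\|^2-\|H-P_{V,N_n}H\|^2=\sum_{V\setminus\hat V}a_t^2-\sum_{\hat V\setminus V}a_t^2+\sum_{\hat V}\epsilon_t^2 .\qedhere
\]
\end{proof}

\subsection{Error analysis}\label{sec:error}

In Theorem~\ref{thm:mean}, the parameter $\Lambda$, which contains $\log d$, multiplies only the spectral norm of the covariance. For a normalized residual, this norm can be of order $N$ if the residual is concentrated in one of the variables of the term. The next result shows that the sum of these norms over an admissible structure is nevertheless only of order $S+\Delta N$.

\begin{proposition}[Covariance estimate]\label{prop:cov}
Let $N\ge1$, $\gamma\in(0,\frac12]$ and $e=\sum_{\ell=0}^mw_\ell\,e_\ell(\bx)$ with fixed $e_\ell\in L_2$. Let $\Sigma_t$ be the covariance matrix of $((e+\xi)w_\ell\varphi_\bk)_{(\ell,\bk)\in\I_t(N)}$. Then
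\[
\tr\Sigma_t\le2^q\,|\I_t(N)|\,(\sigma^2+2\vartheta\|e\|^2),
\]
and every $V\in\V(S,\Delta)$ satisfies
\[
\sum_{t\in V}\|\Sigma_t\|_2\le S(\sigma^2+4\vartheta\|e\|^2)+\frac{4C_\gamma^q}{1-2^{-\gamma/2}}\,\vartheta\Delta N\sum_{\ell,\bk}\Big(\frac{\wt\bk}N\Big)^\gamma|c_{\ell,\bk}(e)|^2 .
\]
\end{proposition}

\begin{proof}
Let $t=(\ell,\bv)$. For $\ell\ge1$, the independence of the controls yields
\[
\E[e^2w_\ell^2\mid\bx]=\E[(e_0+w_\ell e_\ell)^2w_\ell^2\mid\bx]+\sum_{\ell'\ne0,\ell}e_{\ell'}^2\le2\vartheta\sum_{\ell'}e_{\ell'}^2 ,
\]
and the last bound also holds for $\ell=0$. Since the noise is conditionally centered, every polynomial $g(\bx)$ with $\|g\|=1$ satisfies
\begin{equation}\label{eq:second}
\E\big[(e+\xi)^2w_\ell^2g^2\big]\le\sigma^2+2\vartheta\sum_{\ell'}\|e_{\ell'}g\|^2 .
\end{equation}
Taking $g=\varphi_\bk$ and using $\varphi_\bk^2\le2^q$ proves the bound on the trace.

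The norm $\|\Sigma_t\|_2$ is at most the supremum of~\eqref{eq:second} over all normalized $g$ in the span of the $\varphi_\bk$ with $(\ell,\bk)\in\I_t(N)$. Split $e_{\ell'}=e'+e''$, where $e'$ collects the indices with $\bk_\bv=\boldsymbol0$. Since $e'$ and $g$ depend on disjoint sets of variables, $\|e'g\|=\|e'\|\le\|e_{\ell'}\|$. Applying Proposition~\ref{prop:product} to $e''$ gives
\[
\|\Sigma_t\|_2\le\sigma^2+4\vartheta\|e\|^2+4\vartheta C_\gamma^qN^{1-\gamma}\sum_{\ell'}\sum_{\bk:\,\bk_\bv\ne\boldsymbol0}\wt{\bk_\bv}^\gamma|c_{\ell',\bk}(e)|^2 .
\]
It therefore suffices to show, for each $\bk\ne\boldsymbol0$, that
\begin{equation}\label{eq:degree}
(1-2^{-\gamma/2})\sum_{(\ell,\bv)\in V:\,\bk_\bv\ne\boldsymbol0}\wt{\bk_\bv}^\gamma\le\Delta\wt\bk^\gamma .
\end{equation}
Put $\theta_\bv=\log\wt{\bk_\bv}/\log\wt\bk\in[0,1]$. As each state occurs in at most $\Delta$ terms, $\sum_{(\ell,\bv)\in V}\theta_\bv\le\Delta$. If $\bk_\bv\ne\boldsymbol0$, then $\wt{\bk_\bv}\ge\sqrt2$, and the convexity of $\theta\mapsto\wt\bk^{\gamma\theta}$ gives
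\[
(1-2^{-\gamma/2})\wt{\bk_\bv}^\gamma\le\wt{\bk_\bv}^\gamma-1\le\theta_\bv\big(\wt\bk^\gamma-1\big).
\]
Summation proves~\eqref{eq:degree}.
\end{proof}

We come to the main result. It makes no structural assumption on $H$.

\begin{theorem}[Error bound for data-dependent index sets]\label{thm:main}
For $s>0$ and $q\ge1$, there is a constant $C=C(s,q)$ such that the following holds. Let Assumption~\ref{ass:data} be satisfied, let $F,G_1,\dots,G_m\in\Hs([-1,1]^d)$, and let $\delta\in(0,1]$. With $L=1+\log_2N$ and $\Lambda=\log(|\T|L/\varepsilon)$, suppose that
\begin{equation}\label{eq:cond}
M\ge\frac{C\vartheta}{\delta}\Big(SNL^{q-1}+(\Delta N+SL)\Lambda\Big).
\end{equation}
Then, with probability at least $1-\varepsilon$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|H-\tilde H\|^2\le(1+\delta)\min_{V\in\V(S,\Delta)}\|H-P_{V,N}H\|^2+\delta N^{-2s}\|H\|_s^2+C\sigma^2\,\frac{S(NL^{q-1}+\Lambda)}M .
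\end{equation}
\end{theorem}

\begin{proof}
Fix a minimizer $V$ and abbreviate
\[
E^\star=\|H-P_{V,N}H\|^2,\qquad E_n=\|H-\tilde H^{(n)}\|^2,\qquad B_n=N_n^{-2s}\|H\|_s^2,
\]
where $N_{-1}=N_0/2<1$. For large $C$, condition~\eqref{eq:cond} implies $M_n\ge\frac M8(2^{n-K}+\frac1L)\ge C_0\Lambda$. In particular,
\begin{equation}\label{eq:batch}
\frac{N_n}{M_n}\le\frac{8N}M,\qquad\frac1{M_n}\le\frac{8\min\{L,2^{K-n}\}}M .
\end{equation}

\emph{Step 1: The good event.}
Condition on the levels before $n$. Then $e=H-\tilde H^{(n-1)}$ is a fixed function, and the vectors in step~(3a) are i.i.d.\ with mean $(c_{\ell,\bk}(e))_{(\ell,\bk)\in\I_t(N_n)}$. Their covariance is the matrix $\Sigma_t$ of Proposition~\ref{prop:cov} at resolution $N_n$. There are at most $|\T|L$ pairs $(t,n)$. By Theorem~\ref{thm:mean} and a union bound, with probability at least $1-\varepsilon$,
\[
\epsilon_t^2\le\frac{C_0}{M_n}\big(\tr\Sigma_t+\Lambda\|\Sigma_t\|_2\big)\qquad\text{for all }t\in\T\text{ on all levels }n.
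\]
We work on this event from now on.

\emph{Step 2: One level.}
Let $\gamma=\min\{\frac12,2s\}$. The coefficients of $e$ and $H$ agree for $\wt\bk>N_n$, so that
\[
\sum_{\ell,\bk}\Big(\frac{\wt\bk}{N_n}\Big)^\gamma|c_{\ell,\bk}(e)|^2\le E_{n-1}+B_n .
\]
For fixed $e$, Proposition~\ref{prop:cov} is a deterministic statement about all admissible structures. It thus applies to the random set $V\cup\hat V\in\V((p+1)S,(p+1)\Delta)$. With~\eqref{eq:count} and some $C_1=C_1(s,q)$, we get
\[
2\sum_{t\in V\cup\hat V}\epsilon_t^2\le\frac{C_1}{M_n}\Big[\vartheta\big(SN_nL^{q-1}+(\Delta N_n+S)\Lambda\big)(E_{n-1}+B_n)+\sigma^2S(N_nL^{q-1}+\Lambda)\Big].
\]
Set $\kappa=4^{-s-1}\delta$ and $Z_n=2^{K-n}\cdot8C_1\sigma^2S(NL^{q-1}+\Lambda)/M$. For $C\ge8C_14^{s+1}$, the estimates~\eqref{eq:cond} and~\eqref{eq:batch} bound the right-hand side by $\kappa(E_{n-1}+B_n)+Z_n$. Proposition~\ref{prop:select} now gives
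\begin{equation}\label{eq:rec}
E_n\le\|H-P_{V,N_n}H\|^2+\kappa(E_{n-1}+B_n)+Z_n .
\end{equation}

\emph{Step 3: Iteration.}
We claim that $E_n\le2(E^\star+B_n+Z_n)$ for $-1\le n\le K$. For $n=-1$, this follows from $\|H\|^2\le B_{-1}$. If the claim holds for $n-1$, then $B_{n-1}=4^sB_n$ and $Z_{n-1}=2Z_n$ yield
\begin{equation}\label{eq:contr}
\kappa(E_{n-1}+B_n)\le\kappa\big(2E^\star+3\cdot4^sB_n+4Z_n\big)\le\delta(E^\star+B_n+Z_n).
\end{equation}
Since $\|H-P_{V,N_n}H\|^2\le E^\star+B_n$, the claim for $n$ follows from~\eqref{eq:rec}. On the last level, $\|H-P_{V,N_K}H\|^2=E^\star$. Hence~\eqref{eq:rec} and~\eqref{eq:contr} give $E_K\le(1+\delta)E^\star+\delta B_K+2Z_K$, which proves~\eqref{eq:main}.
\end{proof}

The first summand in~\eqref{eq:main} is the best-approximation error for the best admissible structure, with a constant arbitrarily close to one. The second summand replaces the second line of~\eqref{eq:old}. It contains neither $2^d$ nor an $\ell_1$-tail. The dimension enters only through $\Lambda$, and the sampling condition depends on the controls only through $\vartheta$ and $\log(m+1)$. For structured systems, we obtain the following rate.

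\begin{corollary}[Convergence rate]\label{cor:rate}
Let $q\ge2$, $\sigma=0$, $r\ge1$ and $M\ge3$, and let $\T$ contain all terms. Suppose that every row satisfies $H_j=P_{V_j}H_j$ with an unknown $V_j\in\V(S,\Delta)$. For a sufficiently small $c=c(s,q,r)\in(0,1]$, put
\[
N\coloneqq\frac{c\,M}{\vartheta\big(S\log^{q-1}M+\Delta\log(2dm)\big)} .
\]
Assume that $N\ge2$ and, if $\Delta<S$, that $N\ge\log(2dm)$. Then Algorithm~\ref{alg} with $\varepsilon=M^{-r}/d$ yields, with probability at least $1-M^{-r}$,
\[
\|H_j-\tilde H_j\|\le\sqrt3\,N^{-s}\Big(\|F_j\|_\Hs+\sum_{\ell=1}^m\sqrt{\nu_\ell}\,\|G_{j\ell}\|_\Hs\Big)\qquad\text{for all }j\in[d].
\]
\end{corollary}

\begin{proof}
We have $L\le N$, $L\lesssim\log M$ and $\Lambda\lesssim\log M+\log(2dm)$. Moreover, $(\Delta N+SL)\log M\le2SN\log^{q-1}M$. The quantity $SL\log(2dm)$ is at most $\Delta N\log(2dm)$ if $\Delta=S$, and at most $SNL$ otherwise. Hence~\eqref{eq:cond} holds with $\delta=1$ for small $c$. The assertion follows from $\|H_j-P_{V_j,N}H_j\|\le N^{-s}\|H_j\|_s$, from~\eqref{eq:norm} and from a union bound over the rows.
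\end{proof}

\begin{remark}[Prescribed structures]
A known structure is covered by taking it as $\T$. Here, too, the rate improves on~\eqref{eq:old}. Index sets of order $q<d$ have $\tau_\I\ge2^{-s(q+1)}$, so the right-hand side of~\eqref{eq:old} does not tend to zero. Even if both tails are restricted to the known terms, its second line is at least of order $M^{1/2-2s}$. The squared error in Corollary~\ref{cor:rate} is of order $M^{-2s}$ up to logarithms.
\end{remark}

\begin{remark}[Drift and input map]
Write $\tilde H=\tilde F+\sum_\ell\tilde G_\ell u_\ell$, and let $\lambda_->0$ be the smallest eigenvalue of the Gram matrix of $1,u_1,\dots,u_m$. As observed in~\cite[Corollary~3.13]{KPSW}, integration over $\bu$ gives
\[
\|F-\tilde F\|^2+\sum_\ell\|G_\ell-\tilde G_\ell\|^2\le\lambda_-^{-1}\|H-\tilde H\|^2 .
\]
Thus our bounds also control the drift and the input map separately.
\end{remark}

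\subsection{Lower bounds}\label{sec:lower}

Let $\T$ contain all terms. A \emph{method} draws $M$ state-control points from any joint distribution that does not depend on $H$. It observes the exact values of $H$ and returns a measurable, possibly randomized, reconstruction $\hat H$. Given $A\ge1$, we say that it \emph{succeeds on} $H$ if, with probability at least $\frac34$,
\begin{equation}\label{eq:success}
\|H-\hat H\|\le A\Big(\min_{V\in\V(S,\Delta)}\|H-P_VH\|+N^{-s}\|H\|_s\Big).
\end{equation}
By Theorem~\ref{thm:main} with $\delta=1$ and $\varepsilon=\frac14$, Algorithm~\ref{alg} succeeds on every $H$ with $A=2$. Let $q\ge2$ and $m\le d$, and let $\vartheta$ be fixed. If $N\ge\log d$ or $\Delta=S$, the right-hand side of~\eqref{eq:cond} is of the order~\eqref{eq:law}. In the remaining case, it exceeds this order by a factor of at most $L\lesssim\log\log d$.

\begin{theorem}[Optimality]\label{thm:lower}
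For $q\ge2$, $s>0$ and $A\ge1$, there are $c,N^\ast,d^\ast>0$ such that the following holds whenever $N\ge N^\ast$, $d\ge d^\ast$, $\Delta\le S\le d/q$ and $\Delta\le\sqrt d$.
\begin{enumerate}[label=(\roman*)]
\item If a method succeeds on all $H=F\in C^\infty([-1,1]^d)$, then
\[
M\ge cN\big(S\log^{q-1}N+\Delta\log d\big).
\]
\item Let the points be drawn as in Assumption~\ref{ass:data}. If the method succeeds on those $H=F\in C^\infty([-1,1]^d)$ which satisfy $H=P_VH$ for some $V\in\V(S,\Delta)$, then
\[
M\ge cN\Big(S\log^{q-1}N+\frac{\Delta\log d}{\log\log d}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to bound $M$ from below by each summand separately. We draw $H$ at random, independently of the method. By averaging,~\eqref{eq:success} then still has probability at least $\frac34$.

\emph{Step 1: The first summand.}
This is a classical dimension argument, cf.~\cite{Novak}. Fix $S$ disjoint subsets of $[d]$ of size $q$. Let $X$ be spanned by the $\varphi_\bk$ for which $\supp\bk$ is one of these sets and $\wt\bk\le(2A)^{-1/s}N$. The number of $\bk\in\N^q$ with $\prod_jk_j\le R$ is asymptotic to $R\log^{q-1}R/(q-1)!$, so $D\coloneqq\dim X\gtrsim SN\log^{q-1}N$ for large $N$. For $H\in X$, the estimate~\eqref{eq:success} implies $\|H-\hat H\|\le\frac12\|H\|$.

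Let $H$ be standard Gaussian in $X$, and suppose that $M\le D/4$. The functions in $X$ that vanish at all sample points form a subspace of dimension at least $3D/4$. Given the points and the data, the component of $H$ in this subspace is standard Gaussian. Among all balls of a given radius, the centered one has the largest Gaussian measure. Therefore
\[
\mathbb P\big(\|H-\hat H\|\le\tfrac12\|H\|\big)\le\mathbb P(\chi^2_D>2D)+\mathbb P\big(\chi^2_{\lceil3D/4\rceil}\le D/2\big).
\]
This is less than $\frac34$ for large $D$. Hence $M>D/4$ in both (i) and (ii).

\emph{Step 2: Localized test functions.}
Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. For a small $a>0$, let $Q=\lfloor aN\rfloor$ and
\[
b_\iota(\cos\theta)=\sqrt Q\,\phi(Q\theta/\pi-\iota),\qquad\theta\in[0,\pi],\quad\iota=0,\dots,Q-1.
\]
These functions have disjoint supports, mean zero and norm one. Moreover, $\|b_\iota\|_s\le C_sQ^s$. This follows by differentiation in $\theta$ for integer $s$, and then by H\"older's inequality for all $s$.

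Let $J=\lfloor(d-1)/\Delta\rfloor$, and split $[\Delta J]$ into $\Delta$ groups of size $J$. Let $\mathcal C\subset\R^{\Delta J}$ consist of the $(2J)^\Delta$ vectors which have exactly one nonzero entry in each group, equal to $\pm\Delta^{-1/2}$. Draw $\iota$ and $\bc\in\mathcal C$ independently and uniformly, so that $\E\bc\bc^\top=\bI/(\Delta J)$. Set
\[
H=b_\iota(x_d)\,(g_\bc+\kappa h),\qquad g_\bc=\sum_{j=1}^{\Delta J}c_j\varphi_1(x_j).
\]
Here $\kappa\in(0,1)$, and $h$ is a random polynomial in $x_1,\dots,x_{\Delta J}$ with $\E\|h\|_s^2\le2^s$, specified below. With probability at least $\frac{15}{16}$, we have $\kappa\|h\|\le\kappa\|h\|_s\le\kappa'\coloneqq2^{2+s/2}\kappa$. The function $b_\iota g_\bc$ consists of the $\Delta$ terms $(0,\{j,d\})$ with $c_j\ne0$, which form an element of $\V(S,\Delta)$. On this event,~\eqref{eq:success} therefore implies
\[
\|\hat H-b_\iota g_\bc\|\le(A+1)\kappa'+AC_sa^s(2^{s/2}+\kappa')\le\tfrac14 ,
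\]
once $\kappa$ and $a$ are fixed small enough in terms of $A$ and $s$. Let $\hat c_j$ be the inner product of $\hat H$ with $b_\iota(x_d)\varphi_1(x_j)$. By Bessel's inequality,
\begin{equation}\label{eq:decode}
\mathbb P\big(\|\hat\bc-\bc\|_2\le\tfrac14\big)\ge\tfrac{11}{16}.
\end{equation}

\emph{Step 3: The required information.}
Two elements of $\mathcal C$ in a ball of radius $\frac14$ differ in at most $\Delta/8$ groups. Such a ball thus contains at most $R=2^\Delta(2J)^{\Delta/8}$ elements. Fano's inequality in the form of~\cite{DW} states that every estimator satisfies
\[
\mathbb P\big(\|\hat\bc-\bc\|_2\le\tfrac14\big)\le\frac{I(\bc;\hat\bc)+\log2}{\log(|\mathcal C|/R)},
\]
where $I$ is the mutual information. Let $W$ collect $\iota$, the sample points and the internal randomness of the method. It is independent of $\bc$. For large $d$ we have $2J\ge\sqrt d$. Consequently, if a function of $W$ and some data $\bz$ is within $\frac14$ of $\bc$ with probability at least $\frac12$, then
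\begin{equation}\label{eq:fano}
I(\bc;\bz\mid W)\ge\tfrac\Delta2\big(\tfrac7{16}\log d-\log2\big)-\log2\ge\tfrac18\Delta\log d .
\end{equation}
Let $n$ be the number of sample points with $b_\iota(x_d^i)\ne0$, and label them $1,\dots,n$. Then $\E n\le M/Q$, and $H$ vanishes at all other points. Given $W$, the observations are equivalent to $\bz=((g_\bc+\kappa h)(\bx^i))_{i=1}^n$.

\emph{Step 4: Proof of (i).}
Take $h=\sum_j\zeta_j\varphi_1(x_j)$ with an independent $\boldsymbol\zeta\sim\mathcal N(\boldsymbol0,\bI/(\Delta J))$. Given $W$, the vector $\bz$ is a function of $U(\bc+\kappa\boldsymbol\zeta)$, where $U$ has at most $n$ orthonormal rows. The latter vector has covariance $(1+\kappa^2)\bI/(\Delta J)$. Given also $\bc$, it is Gaussian with covariance $\kappa^2\bI/(\Delta J)$. Since Gaussians maximize the differential entropy,
\[
I(\bc;\bz\mid W)\le\frac M{2Q}\log(1+\kappa^{-2}).
\]
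Together with~\eqref{eq:decode} and~\eqref{eq:fano}, this gives $M\gtrsim\Delta N\log d$.

\emph{Step 5: Proof of (ii).}
We may assume $M\le Q\Delta\log d$. Then $n\le16\Delta\log d$ with probability at least $\frac{15}{16}$. Let $j_1<\dots<j_\Delta$ be the support of $\bc$, let $T=\lceil2^{14}\log^4d\rceil$, and take
\[
h=\frac{T^{-s}}{\sqrt{\Delta T}}\sum_{\alpha=1}^\Delta\sum_{k=1}^T\zeta_{\alpha,k}\,\varphi_k(x_{j_\alpha})
\]
with independent standard Gaussians $\zeta_{\alpha,k}$. Then $\E\|h\|_s^2\le2^s$, and $H$ has only the terms $(0,\{j_\alpha,d\})$. Given $(\bc,W)$, the vector $\bz$ is Gaussian with covariance $\kappa^2T^{-2s}\Gamma$, where
\[
\Gamma=\frac1\Delta\sum_{\alpha=1}^\Delta\Gamma_\alpha,\qquad
(\Gamma_\alpha)_{ii'}=\frac1T\sum_{k=1}^T\varphi_k(x^i_{j_\alpha})\varphi_k(x^{i'}_{j_\alpha}).
\]

Condition on $\bc$, $\iota$ and the last coordinates of all states. Then the $\Gamma_\alpha$ are independent and positive semidefinite with mean $\bI$. The entries of $\Gamma_\alpha-\bI$ have second moment $1/(2T)$ on the diagonal and $1/T$ off the diagonal. The off-diagonal entries of $(\Gamma_\alpha-\bI)^2$ have mean zero, so $\E(\Gamma_\alpha-\bI)^2\preceq(n/T)\bI$.

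The matrix Bernstein inequality~\cite[Theorem~1.4]{Tropp} states that independent centered symmetric $n\times n$ matrices $X_\alpha\preceq\bI$ with $\|\sum\E X_\alpha^2\|_2\le v$ satisfy $\mathbb P(\lambda_{\max}(\sum X_\alpha)\ge\tau)\le n\exp(-\tau^2/(2v+2\tau/3))$. We apply it with $X_\alpha=\bI-\Gamma_\alpha$ and $\tau=\Delta/2$. Together with Markov's inequality for the squared Frobenius norm of $\Gamma-\bI$, it gives
\[
\mathbb P\big(\Gamma\not\succeq\tfrac12\bI\big)\le\min\Big\{\frac{4n^2}{\Delta T},\ n\exp\Big(-\Big(\frac{8n}{\Delta T}+\frac4{3\Delta}\Big)^{-1}\Big)\Big\}.
\]
Let $n\le16\Delta\log d$. If $\Delta\le\log^2d$, the first bound is at most $\frac1{16}$. Otherwise, the second one is at most $16\sqrt d\,(\log d)\exp(-\frac12\log^2d)\le\frac1{16}$ for large $d$. Altogether, $\Gamma\succeq\frac12\bI$ holds with probability at least $\frac78$.

Put $\bz'=\bz$ on this event. On its complement, put $\bz'=(g_\bc(\bx^i))_{i=1}^n+\kappa T^{-s}\boldsymbol\zeta'$ with a new standard Gaussian vector $\boldsymbol\zeta'$. By~\eqref{eq:decode}, the estimator $\hat\bc$ computed from $\bz'$ is within $\frac14$ of $\bc$ with probability at least $\frac9{16}$. Hence~\eqref{eq:fano} applies to $\bz'$.

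Given $(\bc,W)$, the vector $\bz'$ is Gaussian with mean $(g_\bc(\bx^i))_i$. Its covariance dominates $\frac12\kappa^2T^{-2s}\bI$ and has diagonal entries at most $2$. Since $\E[g_\bc(\bx^i)^2\mid W]\le2$, each entry of $\bz'$ has second moment at most $4$ given $W$. Comparing differential entropies, we find
\[
I(\bc;\bz'\mid W)\le\frac M{2Q}\log\frac{8T^{2s}}{\kappa^2}\lesssim\frac MN\log\log d .
\]
With~\eqref{eq:fano}, this gives $M\gtrsim\Delta N\log d/\log\log d$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Theorem~\ref{thm:main} gives an $L_2$-error bound for control-affine systems with index sets learned from the data, with constants independent of $d$, and without logarithmic oversampling of the coefficients. Theorem~\ref{thm:lower} shows that the resulting sample size $N(S\log^{q-1}N+\Delta\log d)$ has the optimal order. The cost of an unknown structure is thus governed by the largest number of terms that share one state.

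Like~\eqref{eq:old}, our bound holds for each fixed system with high probability. It concerns Algorithm~\ref{alg} rather than plain least squares, and we have not optimized its constants or its running time. A factor $\log\log d$ remains open in two cases: in the second summand for exactly structured noise-free systems, and when both $N<\log d$ and $\Delta<S$. For additive systems, that is, $q=1$, we have proved only the upper bound.

\end{document}
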